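# On the central limit theorem for locally uniformly ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Häggström showed that geometric ergodicity and a finite second moment do not imply the Markov chain central limit theorem. Uniform ergodicity would suffice, but it typically fails for chains with infinitely many interacting components. For interactions of finite range on \(\mathbb Z^d\), we prove that a local form of uniform ergodicity gives an \(L^2\) spectral gap, with the best possible exponent. The stationary chain then obeys a central limit theorem for every square integrable function. The components may take values in any standard Borel space, and neither reversibility nor positive transition probabilities are assumed. We also prove a version in continuous time. For two-state systems of infinite range under Dobrushin's condition, with influences \(O(|x-y|^{-\alpha})\), the conclusion holds when \(\alpha>2d\) and can fail when \(\alpha<3d/2\).

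## 1 Introduction

Consider a Markov chain \(X_0,X_1,\ldots\) with kernel \(P\), started from a stationary distribution \(\pi\). We say that a function \(h\) *obeys the CLT* if
\[
\frac1{\sqrt n}\sum_{i=1}^n\big(h(X_i)-\pi(h)\big)
\]
converges in distribution to \(N(0,\sigma^2)\) for some \(\sigma^2\in[0,\infty)\). For which chains is \(\pi(h^2)<\infty\) all that is needed?

Under geometric ergodicity a moment of order greater than two suffices (Ibragimov and Linnik [11]). The counterexamples of Bradley [2] and Häggström [10] show that a second moment does not. It does suffice if the chain is also reversible (Roberts and Rosenthal [16]) or uniformly ergodic (Cogburn [6]). Both positive results can be explained through
\[
\rho_n=\sup\{\|P^nf\|_{L^2(\pi)}:\ \pi(f)=0,\ \pi(f^2)\le 1\}.
\]
The chain has a *spectral gap* if \(\rho_n<1\) for some \(n\). Then \(\rho_n\) decays exponentially, so \(\sum_kP^k(h-\pi(h))\) converges in \(L^2(\pi)\), and the theorem of Gordin and Lifšic [9] gives the following.

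**Theorem 1.1** *If the chain has a spectral gap, then every \(h\in L^2(\pi)\) obeys the CLT.*

We are interested in chains made of many interacting components, such as probabilistic cellular automata and parallel Monte Carlo algorithms. They are usually not reversible, and often little is known about \(\pi\). With infinitely many components they need not converge in total variation at all. With finitely many, the constants in uniform ergodicity deteriorate with the dimension. What such chains often do is forget any *local* disturbance at a uniform rate. We show that this is enough, provided that the disturbance can be removed locally.

Let \(V\) be a finite or countable graph. Write \(B(x,r)\) for the ball of radius \(r\) around \(x\), and assume that \(v(r)=\sup_x|B(x,r)|\) is finite. Let \(S\) be a standard Borel space. A chain on \(S^V\) has *finite range* if it is generated as
\[
X_k(x)=\varphi_x\big(X_{k-1}|_{B(x,1)},\ \omega_k|_{B(x,1)}\big),\tag{1}
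\]
where the \(\varphi_x\) are measurable and the noise variables \(\omega_k(x)\) are independent and uniform on \([0,1]\). Any other bounded range is covered by adding edges to the graph.

**Definition 1.2** *Let \(Q_\eta^{x,n,r}\) be the joint law, when \(X_0=\eta\), of \(X_n\) and the variables \(\omega_k(y)\) with \(k\le n\) and \(y\notin B(x,r)\). Put*
\[
\varepsilon(n,r)=\sup\big\{d_{TV}(Q_\eta^{x,n,r},Q_{\eta'}^{x,n,r}):\ x\in V,\ \eta=\eta'\text{ outside }B(x,1)\big\}.
\]
*The chain is* locally uniformly ergodic *with rate \(\gamma<1\) if \(\limsup_n\varepsilon(n,Kn)^{1/n}\le\gamma\) for some integer \(K\ge 1\).*

In terms of couplings, two copies that differ near \(x\) should be made to meet while sharing their noise far from \(x\). Near \(x\) the coupling is arbitrary and need not be Markovian. When \(V\) is a single point, this is ordinary uniform ergodicity. Our main result is the following.

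**Theorem 1.3** *Suppose that a chain of finite range satisfies*
\[
\kappa:=(n+1)\,v(2n+2r+1)\,\varepsilon(n,r)<1
\]
*for some \(n,r\ge1\). Then it has a unique stationary distribution \(\pi\), and \(\rho_n^2\le\kappa\).*

*In particular, if \(v\) grows subexponentially and the chain is locally uniformly ergodic with rate \(\gamma\), then \(\limsup_n\rho_n^{1/n}\le\sqrt\gamma\), and every \(h\in L^2(\pi)\) obeys the CLT.*

The bound does not involve the number of sites, and \(h\) may depend on all of them, with no continuity. The exponent \(\sqrt\gamma\) cannot be improved (see the end of Section 3). The hypothesis follows from the usual criteria for ergodicity, including Dobrushin's condition as used by Vaserstein [18].

**Corollary 1.4** *Let \(v\) grow subexponentially and let \(\gamma<1\). A chain of finite range is locally uniformly ergodic with rate \(\gamma\), so that Theorem 1.3 applies, in each of the following cases.*

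*(a) Any two copies driven by the same noise satisfy \(\mathbb P(X_n(x)\ne X_n'(x))\le C\gamma^n\), with \(C\) independent of \(x\), \(n\) and the initial states.*

*(b) Given \(X_0=\eta\), the coordinates of \(X_1\) are independent with laws \(p_x(\eta)\), and \(\sup_y\sum_xC(x,y)\le\gamma\). Here \(C(x,y)\) is the supremum of \(d_{TV}(p_x(\eta),p_x(\eta'))\) over pairs differing only at \(y\).*

For reversible dynamics such conclusions are classical. The spectral theorem turns exponential convergence on a dense class of functions into a gap, and for Gibbs measures much more is known [15, 17, 19]. Without reversibility that step is invalid, as Häggström's example shows. There are central limit theorems for Lipschitz functions under Wasserstein contraction [12]. There are also results that transfer a gap from a reversible sampler to a non-reversible one with the same target [5, 13]. We know of no earlier theorem that derives a gap for general non-reversible interacting chains from a local coupling estimate alone.

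Interactions of infinite range can be allowed up to a point. By a *Dobrushin chain with parameters \((\gamma,\alpha)\)*, where \(0<\gamma<1\), we mean a chain on \(\{0,1\}^{\mathbb Z^d}\) of the following kind. Given \(X_0=\eta\), the coordinates of \(X_1\) are independent, and \(X_1(x)=1\) with probability \(p_x(\eta)\). Furthermore,
\[
|p_x(\eta)-p_x(\eta')|\le\sum_yC(x,y)\mathbf 1\{\eta(y)\ne\eta'(y)\},
\]
where all row and column sums of the nonnegative matrix \(C\) are at most \(\gamma\), and \(C(x,y)\le K(1+|x-y|)^{-\alpha}\) for some \(K\).

**Theorem 1.5** *A Dobrushin chain with \(\alpha>2d\) has a unique stationary distribution \(\pi\) and satisfies \(\limsup_n\rho_n^{1/n}\le\sqrt\gamma\). Hence every \(h\in L^2(\pi)\) obeys the CLT.*

In continuous time we use the standard graphical construction. The sites carry independent Poisson clocks of a common rate, and each ring has an independent uniform mark. When \(x\) rings, the configuration in \(B(x,1)\) is replaced by a measurable function \(\varphi_x\) of itself and the mark. We call this a *particle system of finite range*, and define \(\rho_t\) from its semigroup \(P_t\).

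**Theorem 1.6** *Let \(v(r)=O(r^d)\), and consider a particle system of finite range on \(S^V\). Suppose that for some \(C,\lambda>0\), any two copies driven by the same clocks and marks satisfy*
\[
\mathbb P(X_t(x)\neq X'_t(x))\le Ce^{-\lambda t}\quad\text{for all }x\text{ and }t.\tag{2}
\]
*Then there is a unique stationary distribution \(\pi\), and \(\rho_t^2\le c(1+t)^ce^{-\lambda t}\) for some \(c\). For the stationary process and every \(h\in L^2(\pi)\), the variable \(t^{-1/2}\int_0^t(h(X_s)-\pi(h))\,ds\) has a centered, possibly degenerate, normal limit.*

Among two-state spin systems with bounded rates and finite range, the basic coupling gives (2) under the condition \(M<\epsilon\) of [15]. It also gives (2) for every attractive system whose one-site marginals converge exponentially fast, uniformly in the site and the initial state. Rates are allowed to vanish.

It is tempting to drop the distant noise from Definition 1.2 and ask only that a local disturbance be forgotten in total variation. Our last result shows that Häggström's phenomenon then returns.

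**Theorem 1.7** *Let \(0<\gamma<1\). There exist a chain with a unique stationary distribution \(\pi\) and a function \(h\in L^2(\pi)\) with the following properties. Whenever \(\eta\) and \(\eta'\) differ at one site,*
\[
d_{TV}(P^n(\eta,\cdot),P^n(\eta',\cdot))\le\gamma^n\quad\text{for all }n.\tag{3}
\]
*Nevertheless \(n^{-1/2}\sum_{i\le n}(h(X_i)-\pi(h))\) is not tight, and no centering and scaling makes the sums converge to \(N(0,1)\). The chain can be taken to be either*

*(a) a Dobrushin chain with parameters \((\gamma,\alpha)\) and increasing functions \(p_x\), for any given \(d\) and \(\alpha<3d/2\); or*

*(b) a translation invariant chain of finite range on \(\mathbb Z\), with \(S=\mathbb R^{\mathbb N}\).*

We have not settled the range \(3d/2\le\alpha\le2d\) for Dobrushin chains.

Section 2 reduces the existence of a gap to a statement about the first step from a fixed state, in which \(\pi\) plays no part. Sections 3 and 4 verify that statement for finite and infinite range. Section 5 treats continuous time, and Section 6 contains the counterexamples.

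## 2 The first step

A function on \(S^V\) is *local* if it is bounded, measurable and depends on finitely many coordinates. We begin with a standard fact.

**Lemma 2.1** *Suppose that \(P\) maps local functions to uniform limits of local functions. Suppose also that for each finite \(\Lambda\subseteq V\), the total variation distance between the laws of \(X_k|_\Lambda\) from two initial states tends to \(0\), uniformly in those states. Then there is a unique stationary distribution \(\pi\), and*
\[
P^kf\to\pi(f)\ \text{ in }L^2(\pi)\quad\text{for all }f\in L^2(\pi).\tag{4}
\]

**Proof:** The law of \(X_{k+j}|_\Lambda\) is a mixture of laws of \(X_k|_\Lambda\). These laws therefore converge in total variation, uniformly in the initial state and to a common limit. The limits are consistent in \(\Lambda\) and define a measure \(\pi\). We have \(P^kf\to\pi(f)\) uniformly for local \(f\), and hence for uniform limits of local functions. Applying this to \(Pf\) gives \(\pi(Pf)=\pi(f)\). Uniqueness follows from the uniform convergence, and so does (4), because local functions are dense in \(L^2(\pi)\). \(\square\)

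The next proposition holds on any state space. We write \(\operatorname{Var}_\eta\) for variance when \(X_0=\eta\).

**Proposition 2.2** *Assume (4). Suppose that for some \(n\) and \(\beta\), all states \(\eta\) and all bounded measurable \(f\),*
\[
\operatorname{Var}_\eta\big(P^nf(X_1)\big)\le\beta\operatorname{Var}_\eta\big(f(X_{n+1})\big).\tag{5}
\]
*Then \(\rho_n^2\le(n+1)\beta\).*

**Proof:** Let \(f\) be bounded and put \(V_k=\operatorname{Var}_\pi(P^kf)\). For bounded \(g\),
\[
\int\operatorname{Var}_\eta(g(X_j))\,\pi(d\eta)=\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(P^jg).
\]
Applying (5) to \(P^kf\) and integrating over \(\eta\) therefore gives
\[
V_{k+n}-V_{k+n+1}\le\beta\,(V_k-V_{k+n+1}).
\]
Sum over \(k\ge0\). Since \(V_k\) decreases to \(0\), we get
\[
V_n\le\beta(V_0+\cdots+V_n)\le(n+1)\beta V_0.
\]
Bounded functions are dense in \(L^2(\pi)\), so the proof is complete. \(\square\)

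We shall verify (5) by duality. Fix \(X_0=\eta\), and suppose that \(X_1\) is a function of independent variables \(\xi=(\xi_x)_{x\in V}\), which are independent of the later noise. Enumerate \(V\). A centered local function \(u\) of \(\xi\) is a finite orthogonal sum
\[
u=\sum_xu_x,\qquad u_x=\mathbb E[u\mid\xi_y,\,y\le x]-\mathbb E[u\mid\xi_y,\,y<x].\tag{6}
\]
The term \(u_x\) involves no coordinate after \(x\), and it has mean zero in \(\xi_x\) when the other coordinates are fixed.

**Lemma 2.3** *Suppose that for each such \(u\) there is a random variable \(\tilde u\), possibly involving extra randomness, such that \(\mathbb E\tilde u^2\le\beta\,\mathbb Eu^2\) and*
\[
\mathbb E[\tilde u f(X_{n+1})]=\mathbb E[uf(X_{n+1})]\quad\text{for all bounded measurable }f.\tag{7}
\]
*Then (5) holds at \(\eta\).*

**Proof:** We may assume that \(F=f(X_{n+1})\) is centered. Then
\[
\mathbb E[u\,P^nf(X_1)]=\mathbb E[uF]=\mathbb E[\tilde uF]\le\sqrt\beta\,\|u\|_2\|F\|_2.
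\]
Take the supremum over \(u\) of norm one. \(\square\)

**Remark.** For a nondegenerate random walk with finite variance, the best \(\beta\) in (5) is exactly \(1/(n+1)\) [8]. So a chain satisfying (4) has a gap as soon as it forgets its first step faster than a random walk does, uniformly in the starting point. Häggström's chain is at the other extreme. Its first step from \(0\) may choose an arbitrarily long labelled run, and the best \(\beta\) is \(1\) for every \(n\).

## 3 Finite range

Combining (6) with a coupling is a familiar way to bound the variance of a Lipschitz function; see [4]. For a function that is merely square integrable, the bounds obtained site by site cannot be summed. Instead we replace each \(u_x\) by something smaller, in a way that keeps distant terms orthogonal. The following known lemma (see [7] for finite spaces) does the shrinking.

**Lemma 3.1** *Let \(U\) and \(Z\) be random elements such that any two of the conditional laws of \(Z\) given \(U\) are within total variation distance \(\varepsilon\). If \(u=u(U)\) is bounded and centered, then \(\mathbb E\big[\mathbb E[u\mid Z]^2\big]\le\varepsilon\,\mathbb Eu^2\).*

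**Proof:** The operator \(Tu=\mathbb E[\mathbb E[u\mid Z]\mid U]\) is self-adjoint and positive semidefinite, and it multiplies oscillations by at most \(\varepsilon\). If \(\|u\|_2=1\), the spectral theorem and Jensen's inequality give \(\langle u,Tu\rangle^k\le\langle u,T^ku\rangle=O(\varepsilon^k)\). Hence \(\langle u,Tu\rangle\le\varepsilon\). \(\square\)

**Proposition 3.2** *For a chain of finite range and any \(n,r\ge1\), inequality (5) holds with \(\beta=v(2n+2r+1)\,\varepsilon(n,r)\).*

**Proof:** Fix \(X_0=\eta\). Put \(\xi_x=\omega_1(x)\) and \(\zeta_x=(\omega_2(x),\ldots,\omega_{n+1}(x))\). By (1), \(X_{n+1}(w)\) is a function of \(\xi\) on \(B(w,n+1)\) and \(\zeta\) on \(B(w,n)\). With \(u\) as in (6), define
\[
\mathcal H_x=\sigma\big(\xi_y,\ y\ne x;\ \ \zeta_y,\ y\notin B(x,r);\ \ X_{n+1}\big),
\]
and let \(\tilde u_x=\mathbb E[u_x\mid\mathcal H_x]\) and \(\tilde u=\sum_x\tilde u_x\). Since \(X_{n+1}\) is measurable with respect to every \(\mathcal H_x\), (7) holds.

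We first bound a single term. Condition on all \(\xi_y\) with \(y\ne x\). Two values of \(\xi_x\) give configurations \(X_1\) that agree outside \(B(x,1)\). So Definition 1.2 and Lemma 3.1, with \(U=\xi_x\), give
\[
\mathbb E\tilde u_x^2\le\varepsilon(n,r)\,\mathbb Eu_x^2.\tag{8}
\]

Next we determine which variables \(\tilde u_x\) depends on. Let \(D=B(x,r+2n+1)\), and let \(\mathcal K\) be generated by

- the \(\xi_y\) with \(y<x\) or \(y\in D\setminus\{x\}\),
- the \(\zeta_y\) with \(y\in D\setminus B(x,r)\), and
- the restriction of \(X_{n+1}\) to \(B(x,r+n)\).

Let \(\mathcal R\) be generated by the \(\xi_y\) with \(y>x\) and \(y\notin D\), and the \(\zeta_y\) with \(y\notin D\). Outside \(B(x,r+n)\), the configuration \(X_{n+1}\) depends neither on \(\xi_x\) nor on \(\zeta\) in \(B(x,r)\). Hence \(\mathcal H_x=\mathcal K\vee\mathcal R\). Inside \(B(x,r+n)\), it depends only on noise in \(D\). Hence \(\mathcal R\) is independent of \(\mathcal K\vee\sigma(u_x)\). It follows that \(\tilde u_x=\mathbb E[u_x\mid\mathcal K]\), which is a function of the noise in \(D\) and the \(\xi_y\) with \(y<x\).

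Now let \(y>x\) be at distance more than \(2n+2r+1\) from \(x\). Then \(B(y,r)\) misses \(D\). Thus \(\tilde u_x\) does not involve \(\xi_y\), and it is \(\mathcal H_y\)-measurable. Consequently
\[
\mathbb E[\tilde u_x\tilde u_y]=\mathbb E[\tilde u_xu_y]=0,
\]
where the last step integrates out \(\xi_y\). For the remaining pairs we use \(2|\tilde u_x\tilde u_y|\le\tilde u_x^2+\tilde u_y^2\). Together with (8), this gives
\[
\mathbb E\tilde u^2\le v(2n+2r+1)\sum_x\mathbb E\tilde u_x^2\le\beta\,\mathbb Eu^2.
\]
Lemma 2.3 completes the proof. \(\square\)

**Proof of Theorem 1.3:** It remains to check the assumptions of Lemma 2.1. The kernel preserves locality. For local \(f\), let \(\operatorname{osc}_xf\) be the supremum of \(|f(\eta)-f(\eta')|\) over pairs differing only at \(x\).

Take such a pair, and let \(\bar f\) be obtained from \(f\) by freezing the coordinates in \(B(x,n)\) at a fixed value. Then \(P^n\bar f(\eta)=P^n\bar f(\eta')\), and \(|f-\bar f|\le\sum_{y\in B(x,n)}\operatorname{osc}_yf\). The laws of \(X_n\) from \(\eta\) and \(\eta'\) are within distance \(\varepsilon(n,r)\). Summing over \(x\), we get
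\[
\sum_x\operatorname{osc}_xP^nf\le2v(n)\varepsilon(n,r)\sum_y\operatorname{osc}_yf\le\kappa\sum_y\operatorname{osc}_yf.
\]
By iteration, the laws of \(X_k|_\Lambda\) from any two states are within distance \(|\Lambda|\kappa^{\lfloor k/n\rfloor}\). So Lemma 2.1 applies, and Propositions 2.2 and 3.2 give \(\rho_n^2\le\kappa\). For the second assertion, take \(r=Kn\), let \(n\to\infty\) and use Theorem 1.1. \(\square\)

**Proof of Corollary 1.4:** Let \(\eta=\eta'\) outside \(B(x,1)\). In case (a), use the same noise everywhere. At time \(n\) the copies agree outside \(B(x,n+1)\), so \(\varepsilon(n,r)\le Cv(n+1)\gamma^n\) for every \(r\).

In case (b), represent the chain so that \(\varphi_y\) uses only the noise at \(y\). Share the noise outside \(B(x,n+1)\), and use independent maximal couplings at the sites inside. Up to time \(n\), no disagreement occurs outside this ball. At each step the expected number of disagreements is multiplied by at most \(\gamma\). Hence \(\varepsilon(n,2n)\le\varepsilon(n,n+1)\le v(1)\gamma^n\). \(\square\)

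**Remark.** The exponent \(\sqrt\gamma\) is attained already when \(V\) is a point. Let the states be pairs \((j,c)\) with \(j\in\{0,1,\ldots\}\) and \(c=\pm1\). The chain moves to \((j+1,c)\) with probability \(\gamma\), and otherwise to \((0,c')\) with a fresh fair sign \(c'\). Then \(\varepsilon(n,r)=\gamma^n\). For \(f=c\mathbf 1\{j=n\}\) we have \(P^nf=\gamma^nc\mathbf 1\{j=0\}\), so \(\|P^nf\|_2^2=\gamma^n\|f\|_2^2\).

## 4 Long range

Without finite range, distant terms are no longer exactly orthogonal. We control them by comparing four configurations, in the spirit of the non-interacting pairs of Chatterjee [3]. The observation, which is used again in Section 5, is this.

**Lemma 4.1** *Let \(\sigma,\sigma^1,\sigma^2,\sigma^{12}\) be configurations, and let \(I_1,I_2\) be disjoint sets of sites. Suppose that \(\sigma=\sigma^1\) and \(\sigma^2=\sigma^{12}\) outside \(I_1\), while \(\sigma=\sigma^2\) and \(\sigma^1=\sigma^{12}\) outside \(I_2\). Then \(\sigma=\sigma^1\) if and only if \(\sigma^2=\sigma^{12}\).*

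**Proof:** Both equalities are decided on \(I_1\), where \(\sigma=\sigma^2\) and \(\sigma^1=\sigma^{12}\). \(\square\)

**Proof of Theorem 1.5:** Generate the chain by \(X_k(x)=\mathbf 1\{\omega_k(x)\le p_x(X_{k-1})\}\), and let \(\Phi\) be the random map given by \(n\) steps. By induction on \(n\),
\[
\mathbb P\big(\Phi(\eta)(x)\ne\Phi(\eta')(x)\big)\le\sum_yC^n(x,y)\mathbf 1\{\eta(y)\ne\eta'(y)\}\le\gamma^n.
\]
Each \(p_x\) is a uniform limit of local functions, so Lemma 2.1 applies.

Suppose that \(\eta\) and \(\eta'\) differ only at \(y\). A path of \(n\) steps that travels distance \(R\) contains a step of length at least \(R/n\). So the probability that \(\Phi(\eta)\) and \(\Phi(\eta')\) differ somewhere at distance \(R\) or more from \(y\) is at most
\[
\sum_{x:\,|x-y|\ge R}C^n(x,y)\le K'n\gamma^{n-1}(1+R/n)^{d-\alpha}=:\delta(R),\qquad R\ge0,\tag{9}
\]
where \(K'\) does not depend on \(n\) or \(R\).

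Fix \(X_0\). Let \(\xi=X_1\), which has independent coordinates, and write \(X_{n+1}=\Phi(\xi)\). Let \(\xi'\) be an independent copy of \(\xi\). Write \(\xi^x\) for \(\xi\) with coordinate \(x\) taken from \(\xi'\), and define \(\xi^{xy}\) similarly. With \(u\) as in (6), put
\[
A_x=\{\Phi(\xi)\ne\Phi(\xi^x)\},\qquad\Delta_x=u_x(\xi)-u_x(\xi^x),\qquad\tilde u=\sum_x\mathbf 1_{A_x}\Delta_x.
\]
Let \(F=f(\Phi(\xi))\). Integrating out \(\xi'_x\) shows that \(\mathbb E[F\Delta_x]=\mathbb E[Fu_x]\). Exchanging \(\xi_x\) and \(\xi_x'\) preserves \(F\mathbf 1_{A_x^c}\) and changes the sign of \(\Delta_x\), so \(\mathbb E[F\mathbf 1_{A_x^c}\Delta_x]=0\). This proves (7).

Since \(\mathbb E\Delta_x^2=2\mathbb Eu_x^2\), the diagonal terms of \(\mathbb E\tilde u^2\) are at most \(2\delta(0)\mathbb Eu_x^2\). For \(x<y\), exchange \(\xi_y\) and \(\xi_y'\). This preserves \(\Delta_x\) and \(A_y\), changes the sign of \(\Delta_y\), and turns \(A_x\) into \(A_x'=\{\Phi(\xi^y)\ne\Phi(\xi^{xy})\}\). Hence
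\[
\mathbb E[\mathbf 1_{A_x}\mathbf 1_{A_y}\Delta_x\Delta_y]=\tfrac12\,\mathbb E\big[(\mathbf 1_{A_x}-\mathbf 1_{A_x'})\mathbf 1_{A_y}\Delta_x\Delta_y\big].\tag{10}
\]
Apply Lemma 4.1 to the images of \(\xi,\xi^x,\xi^y,\xi^{xy}\) under \(\Phi\), with \(I_1\) and \(I_2\) the open balls of radius \(R=|x-y|/2\) around \(x\) and \(y\). Given \(\xi\) and \(\xi'\), each of its four assumptions fails with probability at most \(\delta(R)\), by (9). So (10) is at most \(4\delta(R)\|u_x\|_2\|u_y\|_2\) in absolute value.

Summing over \(x\) and \(y\) gives \(\mathbb E\tilde u^2\le\beta\,\mathbb Eu^2\), where
\[
\beta=4\sum_{w\in\mathbb Z^d}\delta(|w|/2)=O(n^{d+1}\gamma^n).
\]
The series converges because \(\alpha>2d\). Lemma 2.3 and Proposition 2.2 now give \(\rho_n^2=O(n^{d+2}\gamma^n)\). \(\square\)

## 5 Continuous time

In continuous time there is no first step, and a unit of time may contain arbitrarily many updates. We therefore decompose the variance over the individual rings.

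Scale time so that the clocks have rate one. A ring is a point \(z=(s,x,m)\) consisting of a time, a site and a mark, and \(dz\) denotes the intensity measure. Write \(\varphi_z\) for the corresponding update, \(\mathcal F_{s-}\) for the history before time \(s\), and \(D_zF\) for the change in a functional \(F\) when \(z\) is added.

We use two facts about the Poisson process \(\omega\) of rings, both found in Last and Penrose [14]. For square integrable functionals \(F\) and \(G\) of \(\omega\),
\[
\operatorname{Cov}(F,G)=\mathbb E\int\mathbb E[D_zF\mid\mathcal F_{s-}]\;\mathbb E[D_zG\mid\mathcal F_{s-}]\,dz.\tag{11}
\]
For measurable \(H\ge0\), Mecke's formula states that
\[
\mathbb E\int H(z,\omega\cup\{z\})\,dz=\mathbb E\sum_{z\in\omega}H(z,\omega).\tag{12}
\]

The *influence set* of \(z=(s,x,m)\) starts as \(B(x,1)\) at time \(s\). It absorbs \(B(y,1)\) whenever \(y\) rings and \(B(y,1)\) meets it. Adding \(z\) changes the process only inside this set.

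To reach distance \(R\) from \(x\) within time \(t\), the set needs a sequence of \(j=\lceil(R-1)/2\rceil\) successive rings, each within distance \(2\) of the one before. The expected number of such sequences is at most \((v(2)t)^j/j!\le\exp(e^2v(2)t-2j)\). So for some \(c_0\) and all \(t\ge1\),
\[
\mathbb P(\text{the influence set reaches distance }R\text{ within time }t)\le e^{c_0t-R}.\tag{13}
\]
The same estimate backwards in time shows that \(P_t\) maps local functions to uniform limits of local functions.

**Proof of Theorem 1.6:** By (2) and Lemma 2.1, \(P_1\) has a unique stationary distribution \(\pi\), and (4) holds. By uniqueness, \(\pi\) is stationary for every \(P_t\).

Fix a bounded \(f\) and times \(1\le t\le T\), and run the stationary process on \([0,T]\). We write \(\lesssim\) for an inequality up to a factor \(c(1+t)^c\), where \(c\) depends only on the system. Put \(V_\tau=\operatorname{Var}_\pi(P_\tau f)\), and for \(z=(s,x,m)\) let
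\[
d_z=P_{T-s}f(\varphi_zX_{s-})-P_{T-s}f(X_{s-}).
\]
Applying (11) to \(P_{T-\tau}f(X_\tau)\), conditionally on \(X_0\), gives
\[
\mathbb E\int_{s\le\tau}d_z^2\,dz=V_{T-\tau}-V_T,\qquad0\le\tau\le T.\tag{14}
\]

Fix \(z=(s,x,m)\) with \(s\le T-t\). Write \(\mathbb P_s\) and \(\mathbb E_s\) for conditioning on \(\mathcal F_{s-}\), and let a superscript \(z\) mean that the ring \(z\) has been added. Put
\[
A=\{X^z_{s+t}\ne X_{s+t}\},\qquad G=P_{T-s-t}f(X^z_{s+t})-P_{T-s-t}f(X_{s+t}).
\]
By (2) and (13), \(\mathbb P_s(A)\lesssim e^{-\lambda t}\), whatever the history. We may assume that \(t\) is so large that this bound is at most \(1/2\).

We have \(\mathbb E_sG=d_z\) and \(G=\mathbf 1_AG\). Computing the conditional covariance of \(\mathbf 1_A\) and \(G\) by (11) therefore gives
\[
(1-\mathbb P_s(A))\,d_z=\mathbb E_s\int a_w\,(d_w^z-d_w)\,dw.\tag{15}
\]
Here \(w=(s',y,m')\) ranges over \(s<s'\le s+t\), and \(a_w=\mathbb E[D_w\mathbf 1_A\mid\mathcal F_{s'-}]\). Note that \(|a_w|\le1\), and that \(\mathbb E_s\int a_w^2\,dw\le\mathbb P_s(A)\) by (11).

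We shall apply the Cauchy–Schwarz inequality to (15) with the weight
\[
W(z,w)=(1+\operatorname{dist}(x,y))^{d+1}\,(1+N(z,w))^2,
\]
where \(N(z,w)\) is the number of rings at \(x\) in the open interval \((s,s')\). We claim that
\[
\mathbb E_s\int a_w^2\,W(z,w)\,dw\lesssim e^{-\lambda t}.\tag{16}
\]
Let \(\bar N\) be the number of rings at \(x\) in \((s,s+t]\), which is Poisson with mean \(t\). Let \(L\) be a large constant, write \(j=\operatorname{dist}(x,y)\), and split the integral into three parts.

- Where \(j\le Lt\) and \(\bar N\le Lt\), we have \(W\lesssim1\). The contribution is \(\lesssim\mathbb P_s(A)\).
- Where \(j\le Lt\) and \(\bar N>Lt\), the contribution is \(\lesssim\mathbb E[(1+\bar N)^2;\,\bar N>Lt]\). This is \(\lesssim e^{-\lambda t}\) for large \(L\).
- Let \(j>Lt\). If the influence sets of \(z\) and \(w\) are disjoint at time \(s+t\), then adding either ring leaves the influence set of the other unchanged, and Lemma 4.1 gives \(D_w\mathbf 1_A=0\). So (13) yields \(\mathbb E_sa_w^4\le2e^{c_0t-j/2}\). Hence \(\mathbb E_s[a_w^2W]\lesssim(1+j)^{d+1}e^{c_0t/2-j/4}\), and the total over \(j>Lt\) is \(\lesssim e^{-\lambda t}\) for large \(L\).

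This proves (16). Combining it with (15), we obtain
\[
d_z^2\lesssim e^{-\lambda t}\,\mathbb E_s\int\frac{d_w^2+(d_w^z)^2}{W(z,w)}\,dw.\tag{17}
\]

Now take expectations in (17) and integrate over all \(z\) with \(s\le T-t\). By the growth assumption,
\[
c_1=\sup_y\sum_x(1+\operatorname{dist}(x,y))^{-d-1}<\infty.
\]
For fixed \(w\), the integral of \(W(z,w)^{-1}\) over \(s'-t\le s<s'\) is at most \(c_1t\). This takes care of the term \(d_w^2\).

For the term \((d_w^z)^2\), note that adding \(z\) does not change \(W(z,w)\). So (12) bounds its contribution by
\[
\mathbb E\int d_w^2\sum_{z\in\omega,\ s<s'}W(z,w)^{-1}\,dw.
\]
The rings at a given site, counted backwards from time \(s'\), have \(N(z,w)=0,1,2,\ldots\). The inner sum is therefore at most \(2c_1\), however many rings there are.

Using (14) on both sides, we conclude that
\[
V_t-V_T\lesssim e^{-\lambda t}(V_0-V_T).
\]
Letting \(T\to\infty\) gives the bound on \(\rho_t\).

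Finally, \(\int_0^\infty P_t(h-\pi(h))\,dt\) converges in \(L^2(\pi)\), so \(h-\pi(h)\) lies in the range of the generator. For an ergodic stationary Markov process, this implies the stated limit theorem (Bhattacharya [1]). \(\square\)

## 6 The counterexamples

Both examples hide rare long runs in a collective variable on which no single site has much effect. Say that a class of stationary chains *imitates runs* if the following holds for all integers \(L,n\ge2\) and all \(\delta>0\). Some chain in the class has a \(\{0,1\}\)-valued function \(g\), and can be coupled with i.i.d. Bernoulli variables \(Y_i\), so that

(i) \(|\mathbb P(Y_i=1)-1/n|\le\delta\);

(ii) \(\mathbb P\big(g(X_i)\ne\max(Y_i,\ldots,Y_{i-L+1})\big)\le\delta\) for every \(i\);

(iii) \(\operatorname{Var}\sum_{i\le m}g(X_i)=O(m)\) as \(m\to\infty\).

The next lemma adapts the inductive choice of scales in [10].

**Lemma 6.1** *Let \(\mathcal C_1,\mathcal C_2,\ldots\) be classes that imitate runs. One chain can be chosen from each class so that their independent product has a function \(h\in L^2(\pi)\) with the following property. For some integers \(n_k\to\infty\), constants \(a_k\), and scales \(s_k\) with \(s_k/\sqrt{n_k}\to\infty\),*
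\[
\frac1{s_k}\Big(\sum_{i=1}^{n_k}h(X_i)-a_k\Big)\to\text{Poisson}(1)\quad\text{in distribution.}\tag{18}
\]

**Proof:** Put \(n_0=1\) and \(h_0=0\). Suppose that the first \(k-1\) chains and \(h_{k-1}=\sum_{j<k}b_jg_j\) have been chosen. By (iii), there is a \(\sigma_{k-1}\ge0\) such that \(\operatorname{Var}\sum_{i\le m}h_{k-1}(X_i)\le\sigma_{k-1}^2m\) for all \(m\). Choose \(L_k\) with
\[
2^{-k}\sqrt{L_k}\ge k(1+\sigma_{k-1}).
\]
Next choose \(n_k\ge2^{k+1}L_kn_{k-1}\) so large that the following holds. For i.i.d. Bernoulli variables with parameter within \(n_k^{-2}\) of \(1/n_k\), the variable
\[
L_k^{-1}\sum_{i=1}^{n_k}\max(Y_i,\ldots,Y_{i-L_k+1})
\]
is within \(1/k\) of Poisson(1) in total variation. This is possible because, with probability tending to one as \(n_k\to\infty\), no success lies within \(L_k\) of another success or of an endpoint. On that event the variable counts the successes.

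Take the \(k\)th chain and its function \(g_k\) from \(\mathcal C_k\), with parameters \(L_k\), \(n_k\) and \(\delta=n_k^{-2}\). Then \(\pi(g_k)\le2L_k/n_k\). Put
\[
b_k=2^{-k}\sqrt{n_k/L_k},\qquad s_k=b_kL_k,\qquad a_k=n_k\pi(h_{k-1}).
\]
Since \(\|b_kg_k\|_2\le2^{-k}\sqrt2\), the function \(h=\sum_kb_kg_k\) is in \(L^2(\pi)\). Also \(s_k\ge k(1+\sigma_{k-1})\sqrt{n_k}\).

Consider the left side of (18). The terms with \(j<k\) contribute a centered variable of variance at most \(k^{-2}\). The terms with \(j>k\) all vanish, except with probability at most \(\sum_{j>k}2n_kL_j/n_j\le2^{-k}\). By (ii), the term \(j=k\) is within \(1/k+1/n_k\) of Poisson(1) in total variation. \(\square\)

By the convergence of types theorem, (18) rules out a limit \(N(0,1)\) under any centering and scaling. Since \(s_k/\sqrt{n_k}\to\infty\), it also rules out tightness on the scale \(\sqrt n\). So it remains to find suitable classes.

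**Proof of Theorem 1.7(a):** Choose \(a\) and \(b\) with
\[
\max(1,\alpha/d)<a<3/2,\qquad a-1<b<1/2,
\]
and let \(\theta=\min(\gamma/2,1/4)\). A *block* is a cube of \(2N\) sites, of which \(N\) are called coins and \(N\) are called markers. At each step the coins are tossed afresh, fairly and independently. Let \(H(\eta)\) be the number of coins in the block showing \(1\). A marker \(x\) is updated according to
\[
p_x(\eta)=\theta\,\eta(x)+N^{-a}\min\{(H(\eta)-t)_+,\,N^b\},
\]
where \(t\) is a threshold to be chosen.

Each \(p_x\) is increasing. For a marker \(x\) we may take \(C(x,x)=\theta\), and \(C(x,y)=N^{-a}\) for each coin \(y\) in the same block. All other entries are zero. Consider only those \(N\) with \(N^{1-a}\le\gamma/2\), so that all row and column sums are at most \(\gamma\). Since \(a>\alpha/d\), the decay condition holds with a constant independent of \(N\).

Any sequence of blocks can be placed disjointly in \(\mathbb Z^d\), with \(p_x=0\) at the remaining sites. This gives a Dobrushin chain with parameters \((\gamma,\alpha)\). The coupling in Section 4 gives (3) and the uniqueness of \(\pi\), neither of which uses \(\alpha>2d\). Under \(\pi\) the blocks evolve independently.

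We check that blocks imitate runs. Each is a finite, uniformly ergodic chain, which gives (iii). Consider a two-sided stationary version, let \(N\to\infty\), and choose \(t\) so that \(\mathbb P(H>t)\to1/n\). Put
\[
Y_i=\mathbf 1\{H(X_{i-1})>t\},\qquad\tilde Y_i=N^{-b}\min\{(H(X_{i-1})-t)_+,N^b\}.
\]
The \(Y_i\) are i.i.d. and satisfy (i) for large \(N\). Moreover, \(\mathbb P(Y_i\ne\tilde Y_i)=O(N^{b-1/2})\to0\).

Let \(M=N^{1-a+b}\), which tends to infinity. Let \(U_i\) be the number of markers equal to \(1\) at time \(i\), divided by \(M\). Then
\[
U_i=\theta U_{i-1}+\tilde Y_i+e_i,
\]
where \(e_i\) has conditional mean zero. Hence \(\mathbb EU_i\le4/3\). The variance of a sum of independent indicators is at most its mean, so \(\mathbb Ee_i^2\le\mathbb EU_i/M\to0\). Iterating the recursion gives
\[
U_i-\sum_{j\ge0}\theta^jY_{i-j}\to0\quad\text{in }L^1.
\]
The series is at least \(4\theta^L\) when \(\max(Y_i,\ldots,Y_{i-L+1})=1\), and at most \(\frac43\theta^L\) otherwise. So \(g=\mathbf 1\{U>2\theta^L\}\) satisfies (ii) for large \(N\), and Lemma 6.1 applies. \(\square\)

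**Proof of Theorem 1.7(b):** A *layer* of length \(L\) has at each \(x\in\mathbb Z\) a value \((Z^0(x),\ldots,Z^{L-1}(x))\in\mathbb R^L\). It is updated by \(Z_i^0(x)=G_i^0(x)\) and, for \(1\le j<L\),
\[
Z_i^j(x)=\big[Z_{i-1}^{j-1}(x)\big]_{K_j}+\tau\,G_i^j(x)+M_j\big(H_i^j(x)-H_i^j(x+1)\big).
\]
Here all the \(G\) and \(H\) are independent standard normal variables, \(\tau>0\), and \([z]_K\) is the point of \([-K,K]\) nearest to \(z\). A layer forgets its initial state completely in \(L\) steps. This gives (iii) and a unique stationary distribution.

Changing the state at one site shifts the Gaussian field \(Z_1^j\) by at most \(2K_j\) in one coordinate. By the formula for the relative entropy of a Gaussian shift and Pinsker's inequality, its law moves in total variation by at most
\[
K_j\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{ds}{\tau^2+2M_j^2(1-\cos s)}\Big)^{1/2}.
\]
This tends to \(0\) as \(M_j\to\infty\). Let \(\mathcal C_k\) consist of the layers for which these bounds sum over \(j\) to at most \(2^{-k}\gamma^L\).

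A product of one layer from each \(\mathcal C_k\) is translation invariant and of the form (1), with \(S=\mathbb R^{\mathbb N}\). It has a unique stationary distribution. If the \(k\)th layer has length \(L_k\), then for \(n\ge1\) the left side of (3) is at most \(\sum_{k:L_k>n}2^{-k}\gamma^{L_k}\le\gamma^n\).

To see that \(\mathcal C_k\) imitates runs, consider the stationary layer and put \(T_i^j=\ell^{-1/2}\sum_{x=1}^\ell Z_i^j(x)\). As a function of \(x\), the field \(Z_{i-1}^{j-1}\) is stationary, symmetric, square integrable and 1-dependent. Its truncation errors are therefore centered and 1-dependent, and
\[
\|T_i^j-T_{i-1}^{j-1}\|_2\le\sqrt3\,\big\|Z^{j-1}(0)-[Z^{j-1}(0)]_{K_j}\big\|_2+\tau+M_j\sqrt{2/\ell}.
\]
Choose first \(\tau\) small, then \(K_1,M_1,K_2,M_2,\ldots\) large in this order, and finally \(\ell\) large. In this way the layer belongs to \(\mathcal C_k\), and all the differences \(T_i^j-T_{i-j}^0\) are as small in \(L^2\) as we wish.

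The \(T_i^0\) are i.i.d. standard normal. Choose \(t\) with \(\mathbb P(T_i^0>t)=1/n\), and put
\[
Y_i=\mathbf 1\{T_i^0>t\},\qquad g=\max_{0\le j<L}\mathbf 1\{T^j>t\}.
\]
Then (i) and (ii) hold, and Lemma 6.1 completes the proof. \(\square\)
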